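# Training Dynamics of Nonlinear Contrastive Learning from a Random Start: The High-Dimensional Limit through the Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Wang described online training of a one-layer contrastive model by a McKean–Vlasov PDE. In dimension $N$ their limit covers $O(N)$ steps, during which a randomly initialized network learns nothing. We extend the limit through the escape from initialization, which takes $(2\lambda)^{-1}N\log N+O(N)$ steps for an explicit rate $\lambda$. During the escape the weight distribution follows, with polynomially small error, a random solution of the PDE indexed by an isotropic Gaussian amplitude. The theorem allows nonlinear and nonconvex priors, for which no finite set of order parameters closes. It also allows batch centering and, under a symmetry and no-collapse condition, several channels. Two consequences follow. The learnability threshold is the same for all admissible priors, but every nonlinear one strictly delays learning. Higher moments only break ties in feature selection, and for the quadratic activation we obtain the selection probabilities exactly.

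## I. Introduction

Contrastive learning (CL) trains a network without labels by making the representations of two augmented views of a sample agree. A basic theoretical question is which features of the data such training finds, and when.

Meng and Wang [1] studied this question for a one-layer, single-channel model. Their main theorem states that the empirical distribution of the weights converges to the solution of a nonlinear PDE. They derive it from the first two moments of one step and omit the rigorous proof. Limits of this kind are developed in [2] for regularized regression and PCA, in [3] for multi-component ICA, and in [4] for multi-pass SGD. All concern a bounded range of the rescaled time $t=k/N$. From a random start, the limit in [1] has zero overlap with every feature at every such time.

A second group of papers treats random starts through finitely many overlaps. Ben Arous, Gheissari and Jagannath bound the escape time [5] and obtain diffusion limits in a microscopic neighborhood of the uninformative state [6]. The closest result to ours is due to Dey [7]. For Oja's algorithm with one Gaussian spike, he finds the exact escape time and the random limit of the overlap in the critical window. That algorithm is linear and has no prior, and its overlap is a scalar Markov chain.

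We prove such a limit for the whole weight distribution of the nonlinear model. With a nonlinear prior the overlaps are not Markov, and the escape is an infinite-dimensional problem. Our contributions are the following.

- We prove the PDE limit from a random start, uniformly from time zero through the escape. We identify the escape time and the law of the random limit (Theorem 1).
- For linear priors we give the limiting probability of each outcome of training, and show that the outcome persists for any polynomial number of steps (Theorem 2).
- We determine how the prior affects learnability and how the moments of the data affect feature selection (Propositions 3–5). This corrects, for large $N$, a conclusion drawn in [1].

The method reduces deviations from the PDE to a Volterra equation and shows that they grow no faster than the signal. Laplace-transform criteria are an established tool for stable McKean–Vlasov equilibria [8], [9]. The amplification of microscopic noise into a random macroscopic trajectory is known for population processes [10] and spin systems [11]. Our entropy argument for the initial relaxation adapts one used for a first-moment constraint in [12].

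Section II sets up the model, Section III states the limit theorems, and Section IV draws their consequences. Section V concludes. All proofs are in the supplementary material (SM).

## II. Models for Theoretical Analysis

### A. Data Model

As in [1], a sample is $x_b=N^{-1/2}Uc_b+a_b$. The feature matrix $U\in\mathbb R^{N\times d}$ satisfies $U^\top U=NI$. The hidden variables $c_b$ are i.i.d. with $M=\mathbb E\,cc^\top$, and the independent background is $a_b\sim\mathcal N(0,I-UU^\top/N)$.

The two views are $x_b+\gamma_b^{(1)}$ and $x_b+\gamma_b^{(2)}$. The pairs $(\gamma^{(1)}_{b,i},\gamma^{(2)}_{b,i})$ are i.i.d. $\mathcal N(0,\Sigma_\gamma)$, where $\Sigma_\gamma$ may be singular or zero.

The $2m$ views in a batch of $m$ samples form the columns of
$$X=N^{-1/2}UY+(I-UU^\top/N)Z .$$
Here $Z$ has i.i.d. $\mathcal N(0,\Sigma)$ rows, with $\Sigma=J+I_m\otimes\Sigma_\gamma$ and $J=I_m\otimes\mathbf 1\mathbf 1^\top$. The matrix $Y\in\mathbb R^{d\times2m}$ is independent of $Z$, its law does not depend on $N$, and
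$$\mathbb E\,Y_{k\alpha}Y_{k'\alpha'}=\delta_{kk'}\Sigma_{\alpha\alpha'}+(M-I)_{kk'}J_{\alpha\alpha'}.\tag{1}$$

### B. One-Layer Nonlinear Model

The weights $W\in\mathbb R^{N\times p}$ have columns of norm $\sqrt N$. The preactivations are $\Theta=N^{-1/2}X^\top W$, and $\bar y$ denotes the population mean of the outputs $\sigma(\Theta)$. Each step draws a fresh batch and computes
$$\tilde W_k=W_k-N^{-1/2}Xf(\Theta,\bar y)-\tfrac{\tau}{N}\phi(W_k).\tag{2}$$
The columns are then rescaled to norm $\sqrt N$ to give $W_{k+1}$; a zero column keeps its old value. The entrywise function $\phi$ is the gradient of the prior.

For a batch loss $F$ one takes $f=\tau\nabla_\Theta F$. The loss of [1] is $-\sum_jC_{jj}+\lambda_{\rm dec}\sum_{j\ne l}g(C_{jl})$, where $(C_{jl})$ is the cross-covariance of the two branches. Equation (2) covers it with batch centering, population centering or no centering. The parameters $d,p,m,\tau$ are fixed as $N\to\infty$.

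## III. High-dimensional Training Dynamics

### A. Assumptions

Normalization removes the linear part of the prior in the limit, so we put
$$\varphi(w)=\phi(w)-w\liminf_{|x|\to\infty}\phi'(x),\qquad\Phi(w)=\int_0^w\varphi .$$
Let $\mathbb E_0$ denote expectation when $\Theta$ has independent $\mathcal N(0,\Sigma)$ columns and $\bar y=\bar y_0:=\mathbb E_0\sigma(\Theta)$. Define
$$\Lambda_0=\mathbb E_0(f^\top\Sigma f)_{11},\qquad b_0=-\sum_{\alpha,\alpha'}J_{\alpha\alpha'}\,\mathbb E_0\frac{\partial f_{\alpha1}}{\partial\Theta_{\alpha'1}} .$$

**A.1 Regularity.** The variable $c$ has all moments. The functions $\sigma$ and $f$ are smooth, with all derivatives of polynomial growth. The function $\phi$ is smooth, with bounded derivatives of every order $\ge1$.

**A.2 Random start.** We have $\mathbb Ec=0$. The columns of $W_0$ are independent and uniform on the sphere. Independently, $U=\hat U(\hat U^\top\hat U/N)^{-1/2}$, where the rows of $\hat U$ are i.i.d. from a law $\rho$ with all moments and $\rho(uu^\top)=I$. If $\hat U$ has deficient rank, any $U$ may be used.

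**A.3 Prior.** The function $\phi$ is odd, $\Lambda_0>0$, and $\int(w^2-1)e^{-2\tau\Phi(w)/\Lambda_0}dw\in(0,\infty]$.

By monotonicity in $\kappa_*$, the last condition says that there is a unique $\kappa_*<0$ for which
$$\pi(dw)\propto\exp\big((\kappa_*w^2-2\tau\Phi(w))/\Lambda_0\big)\,dw$$
has variance one. It holds for linear $\phi$, whenever $\Phi$ is bounded, and whenever $2\tau\|\varphi\|_\infty<\Lambda_0$. No convexity is required.

**A.4 Several channels (void if $p=1$).** For every signed permutation matrix $Q$ we have $f(\Theta Q,\bar y_0)=f(\Theta,\bar y_0)Q$, and the no-collapse condition (7) below holds.

The loss of [1] has this symmetry if $\sigma$ is even, or if $\sigma$ is odd and $g$ is even.

### B. Order Parameters

Let $z_i=(w_i,u_i)$ be the $i$th row of $(W_{\lfloor tN\rfloor},U)$, and let $\mu^N_t=N^{-1}\sum_i\delta_{z_i}$. Call a probability measure $\mu$ *admissible* if it has all moments, $\mu(w_j^2)=1$ for all $j$, and $\mu(uu^\top)=I$. Its order parameters are
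$$\omega(\mu)=(q,S,r),\qquad q=\mu(uw^\top),\quad S=\mu(ww^\top),\quad r_j=\mu(w_j\varphi(w_j)).$$
The entries $S_{jl}$ with $j<l$ serve as coordinates for $S$. The matrix $q$ contains the cosine similarities between features and channels.

With $\langle z\rangle=(1+|z|^2)^{1/2}$, we measure distances by
$$\|\mu\|=\sup\{\mu(\psi):|\nabla^j\psi|\le\langle z\rangle^3\text{ for }0\le j\le d+p+9\}.$$
Convergence in this norm implies weak convergence and convergence of $\omega$.

### C. PDE for the Joint Distribution of Features and Weights

Given $\omega$, let $\Theta=Y^\top q+G$, where $G$ is an independent centered Gaussian matrix with covariance $\Sigma\otimes(S-q^\top q)$. Set
$$H_{jl}=\sum_{\alpha,\alpha'}\Sigma_{\alpha\alpha'}\mathbb E\frac{\partial f_{\alpha j}}{\partial\Theta_{\alpha'l}},\qquad B=qH^\top-\mathbb E[Yf],\qquad\Lambda=\mathbb E[f^\top\Sigma f],$$
$$A=-H+\operatorname{diag}\big((HS-q^\top B-\tfrac12\Lambda)_{jj}+\tau r_j\big),\qquad\Gamma=Aw+B^\top u-\tau\varphi(w).$$
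The limiting PDE, in weak form, is
$$\tfrac{d}{dt}\mu_t(\psi)=\mu_t(L_{\omega(\mu_t)}\psi),\qquad L_\omega\psi=\Gamma\cdot\nabla_w\psi+\tfrac12\Lambda:\nabla_w^2\psi .\tag{3}$$
A *solution* is a path of admissible measures with locally bounded moments that satisfies (3) for test functions with polynomially bounded derivatives. For $p=1$ and population centering, (3) is the PDE of [1]. The vector $g$ there equals $-B$, in the sign convention of the proof of [1, Prop. 3].

**The uninformative solution.** Let $\bar p_t$ be the law of
$$d\mathsf w=(\kappa_t\mathsf w-\tau\varphi(\mathsf w))dt+\sqrt{\Lambda_0}\,d\mathsf b,\qquad\kappa_t=\tau\bar p_t(w\varphi)-\Lambda_0/2,\qquad\bar p_0=\mathcal N(0,1),\tag{4}$$
where $\mathsf b$ is a Brownian motion. Put $\bar\mu_t=\bar p_t^{\otimes p}\otimes\rho$, $\mu_*=\pi^{\otimes p}\otimes\rho$ and $\omega_*=\omega(\mu_*)$. Both $\bar\mu$ and $\mu_*$ solve (3) with $q\equiv0$. Let $P^*_t$ be the semigroup generated by $L_{\omega_*}$.

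**The escape rate.** Let $\mathcal C(t)=\mathbb E\,\mathsf w_0\mathsf w_t$ for the stationary version of (4), which has law $\pi$ and $\kappa_t=\kappa_*$. Put $R=-2\mathcal C'/\Lambda_0$. This function is positive and has integral $2/\Lambda_0$ (Lemma 5).

Let $\beta$ be the largest eigenvalue of $b_0(M-I)$, and $E$ its eigenspace. If $\beta>\Lambda_0/2$, define $\lambda>0$ and $t_N$ by
$$\beta\int_0^\infty e^{-\lambda t}R(t)\,dt=1,\qquad t_N=\frac{\log N}{2\lambda}.\tag{5}$$
For $\xi\in E^p$, viewed as a $d\times p$ matrix, the corresponding growing mode is
$$\mathcal E_\xi(\psi)=\beta\int_0^\infty e^{-\lambda s}\mu_*\big(u^\top\xi\,\nabla_wP^*_s\psi\big)\,ds .\tag{6}$$
If $\beta\le\Lambda_0/2$, set $\lambda=0$.

For $p\ge2$, let $a_1=\partial A_{12}/\partial S_{12}$ and $a_2=\partial\Lambda_{12}/\partial S_{12}$ at $\omega_*$. The no-collapse condition is
$$\int_0^\infty e^{-\zeta t}\,(2a_1R\,\mathcal C+a_2R^2)\,dt\ne1\quad\text{whenever }\operatorname{Re}\zeta\ge\lambda\text{ and }\operatorname{Re}\zeta>0.\tag{7}$$
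It says that channels align with features faster than with each other. When $\lambda>0$ it holds if $\beta\ge2|a_1|+|a_2|$, because $R$ and $\mathcal C$ lie in $(0,1)$ for $t>0$. The numbers $a_1,a_2$ do not depend on the law of $c$.

**Theorem 1.**

*(a) Bounded horizons.* Assume A.1. Equation (3) has a unique solution from every admissible $\mu_0$. If $(U,W_0)$ is independent of the sampling and $\sup_N\mathbb E\mu_0^N(\langle z\rangle^a)<\infty$ for all $a$, then for every $T$,
$$\sup_{t\le T}\|\mu^N_t-\mu_t\|=O_{\mathbb P}\big(\|\mu^N_0-\mu_0\|+N^{-1/2}\big).$$

*(b) No escape.* Assume A.1–A.4 and $\beta\le\Lambda_0/2$. For all $n,\epsilon>0$, with probability tending to one,
$$\sup_{t\le n\log N}\|\mu^N_t-\bar\mu_t\|\le N^{-1/2+\epsilon}.$$

*(c) Escape.* Assume A.1–A.4 and $\beta>\Lambda_0/2$. For every $\xi\in E^p$, exactly one solution $(\mu^\xi_t)_{t\in\mathbb R}$ of (3) has bounded moments on $(-\infty,0]$ and satisfies
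$$\|\mu^\xi_t-\mu_*-e^{\lambda t}\mathcal E_\xi\|=O(e^{2\lambda t})\qquad(t\to-\infty).\tag{8}$$
Its overlap is $q^\xi_t=e^{\lambda t}\xi+O(e^{2\lambda t})$. It depends continuously on $\xi$, and $\mu_t^{e^{\lambda s}\xi}=\mu^\xi_{t+s}$.

There are constants $\delta,\varsigma>0$ and random $\xi^N\in E^p$ with $\xi^N\Rightarrow\xi\sim\mathcal N(0,\varsigma^2I_{E^p})$ such that, for every $T$,
$$\mathbb P\Big(\sup_{0\le t\le t_N+T}\big\|\mu^N_t-\mu^{\xi^N}_{t-t_N}-(\bar\mu_t-\mu_*)\big\|\le N^{-\delta}\Big)\longrightarrow1 .\tag{9}$$
The transient $\bar\mu_t-\mu_*$ decays exponentially. In particular, $\mu^N_{t_N+t}\Rightarrow\mu^\xi_t$ as processes, locally uniformly in $t\in\mathbb R$.

Part (a) is a quantitative version of [1, Thm. 1] without its single-channel and population-mean restrictions. Part (c) is the main result. It does not follow by iterating (a), because the signal that eventually escapes starts at size $N^{-1/2}$, the size of the error in (a).

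The variance $\varsigma^2$ is given in (S-11). For linear $\phi$,
$$\lambda=\beta-\frac{\Lambda_0}2,\qquad\varsigma^2=1+\frac{\Lambda_1}{2\lambda},\qquad\Lambda_1:=\Lambda_0+(m_2-1)\,\mathbb E_0(f^\top Jf)_{11},\tag{10}$$
where $m_2$ is the eigenvalue of $M$ on $E$. The critical-window law of [7] is the special case $d=p=m=1$, $\sigma(x)=x$, $\phi=0$, with Gaussian $c$ and no augmentation or centering.

### D. ODEs for the Cosine Similarity

For linear $\phi$ we have $r=0$, and (3) closes on the set of admissible pairs $(q,S)$:
$$\dot q=qA^\top+B,\qquad\dot S=AS+SA^\top+B^\top q+q^\top B+\Lambda .\tag{11}$$
Call a compact set of such pairs *trapping* if the flow maps it into its relative interior at every positive time.

**Theorem 2.** In the setting of Theorem 1(c), let $\phi$ be linear. Let $\mathcal D_i$ be finitely many disjoint trapping sets. Let $\mathcal B_i\subset E^p$ be the cone of those $\xi$ for which $\omega(\mu^\xi_t)$ enters $\mathcal D_i$, and suppose these cones cover $E^p$ up to a null set. Then, for every $n>0$,
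$$\mathbb P\big(\omega(\mu^N_t)\in\mathcal D_i\text{ for all }t\in[2t_N,N^n]\big)$$
converges to the normalized solid angle of $\mathcal B_i$.

## IV. Analysis of the Training Dynamics

### A. A nonlinear prior keeps the threshold but delays learning

**Proposition 3.** Under A.1–A.4, the overlap becomes macroscopic within $O(N\log N)$ steps if and only if $\beta>\Lambda_0/2$. This inequality does not involve $\phi$. When it holds, $\lambda\le\beta-\Lambda_0/2$, with equality if and only if $\phi$ is linear.

For $d=p=1$, linear $\phi$ and $b_0>0$, the inequality is the ODE instability criterion of [1, Prop. 3]. Proposition 3 shows that it governs the algorithm itself, for every admissible prior. The rate $\lambda$ does not depend on $\rho$. An admissible sparsity prior therefore delays the escape even when the features are sparse.

### B. Higher moments only break ties in feature selection

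The escape always begins along $E$, which is determined by second moments. Under a mild symmetry it stays there.

**Proposition 4.** In the setting of Theorem 1(c), suppose that the reflection fixing $E$ and negating $E^\perp$ preserves $\rho$ and the law of $c$. Then $q^\xi_t\in E^p$ for all $t$ and $\xi$.

Thus, when $\dim E=1$, all channels first learn the same feature. For the model of [1, Sec. IV-B] we can determine the outcome completely.

**Proposition 5.** Assume A.1 and A.2. Let $p=1$ and $\sigma(x)=x^2$, with linear $\phi$ and no augmentation or centering. Let the coordinates of $c$ be independent and symmetric, with variances $m_{2,i}$ and fourth cumulants $\varkappa_i$. Let $\mathcal I$ index the features of largest variance $m_2$, and assume $m_2>1+10\tau/m$. Assume $\varkappa_i>0$ on $\mathcal I$, or only $\varkappa_i\ge0$ if $\mathcal I=\{i\}$.

Then there is $x_0>0$ with the following property. For all small $\epsilon>0$ and all $n>0$, the probability that
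$$|q_i|\ge x_0\quad\text{and}\quad\max_{l\ne i}|q_l|\le\epsilon|q_i|\qquad\text{throughout }[2t_N,N^n]$$
tends to $0$ if $i\notin\mathcal I$. If $i\in\mathcal I$, it tends to $\mathbb P(\varkappa_ig_i^2=\max_{l\in\mathcal I}\varkappa_lg_l^2)$, where the $g_l$ are i.i.d. standard normal. For $\mathcal I=\{1,2\}$, feature 1 is selected with limiting probability $\frac2\pi\arctan\sqrt{\varkappa_1/\varkappa_2}$.

*Example.* In [1], a Gaussian feature of variance $1.2$ competes with a non-Gaussian feature of variance $1.1$. The second has the larger basin of attraction, and [1] concludes that either may be learned. By Proposition 5, whenever the origin is linearly unstable, the first is learned with probability tending to one. Selection of the second is a finite-$N$ effect.

## V. Conclusion

The PDE of [1] continues to describe training when a randomly initialized network begins to learn. The relevant solution is random and emerges from the uninformative stationary state with a Gaussian amplitude. This gives the escape time for nonlinear priors and the law of feature selection.

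Our proofs need smooth nonlinearities and Gaussian augmentation, so they do not cover ReLU or the exact $\ell_1$ prior. For nonlinear priors they stop at time $t_N+O(1)$. Later escapes, and channels that violate (7), remain open.

---

# Supplementary Material

Section S-I proves Theorem 1. We first show that SGD solves (3) up to a small residual, and then study all such approximate solutions deterministically. Section S-II proves Theorem 2, and Section S-III proves the propositions.

## S-I. Proof of Theorem 1

Write $\omega(\mu)=\mu(\Psi)$. The order parameters lie in the compact convex set
$$\Omega=\{S\succeq q^\top q,\ S_{jj}=1,\ |r_j|\le1+|\varphi(0)|+\|\varphi'\|_\infty\}.$$
The coefficients $A,B,\Lambda$ are $C^2$ on $\Omega$, boundary included. Indeed, differentiating a Gaussian expectation in its covariance only differentiates the integrand twice.

Let $|\psi|_{j,a}=\max_{i\le j}\sup\langle z\rangle^{-a}|\nabla^i\psi|$. For $i=0,1,2,3$, put $|\psi|_i=|\psi|_{d+p+11-2i,\,2+i}$ and let $\|\cdot\|_i$ be the dual norm. The dual norms increase with $i$, and $\|\cdot\|=\|\cdot\|_1$. We have $|\Psi|_0<\infty$. The operator $L_\omega$ and its first two $\omega$-derivatives are bounded from $|\cdot|_i$ to $|\cdot|_{i+1}$.

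### A. One Training Step

Condition on $(U,W_k)$, and let $\mu,\mu'$ be the empirical measures before and after the step. We write $\mathcal O(x)$ for a random variable whose conditional $L^n$ norm is at most $C_nx$ for every $n$. Note that $\langle z_i\rangle\le C\sqrt N$ always.

**Lemma 1.** Let $a\ge2$ and $\mathfrak m=|\psi|_{4,a}\,\mu(\langle z\rangle^{2a+2})$. There is a diagonal matrix $e=\mathcal O(1)$ such that
$$N\,\mathbb E(\mu'-\mu)(\psi)=\mu(L_\omega\psi)+O(\mathfrak m/N),\tag{S-1}$$
$$\begin{aligned}N(\mu'-\mu)(\psi)={}&-N^{-1/2}\sum_i\nabla_w\psi(z_i)\cdot f^\top X_i-\mu\big(\nabla_w\psi\cdot(\tau\phi+\tfrac12ew)\big)\\&+\tfrac12\mu(\nabla^2_w\psi):f^\top\Sigma f+\mathcal O(\mathfrak mN^{-1/2})=\mathcal O(\mathfrak m),\end{aligned}\tag{S-2}$$
where $X_i$ is the $i$th row of $X$. For a fixed quadratic polynomial $\psi$, $\mathfrak m$ can be replaced by a constant. Moreover,
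$$\max\big\{L_\omega\langle z\rangle^a,\ N(\mathbb E\langle z'\rangle^a-\langle z\rangle^a)\big\}\le k_a(\omega)\langle z\rangle^a+C_a\langle u\rangle^a,\tag{S-3}$$
where the second entry refers to any row $z$ and its update $z'$. Under A.1 one can take $k_a=C_a$. Under A.1–A.4 one can take $k_a=-c_a+C_a|\omega-\omega_*|$ with $c_a>0$.

*Proof.* For a fixed vector $v$ we have $X^\top v=\mathcal O(|v|)$. Split $X$ into its projection on the column span of $(U,W)$ and the remainder. The projection has norm $\mathcal O(1)$. The remainder is Gaussian and independent of $f$. Hence $f^\top(X^\top X/N-\Sigma)f$ is $\mathcal O(N^{-1/2})$ and has mean $O(N^{-1})$. Squaring (2) gives $|\tilde W_{\cdot j}|^2=N+e_j+e_j'$, where
$$e_j=(f^\top\Sigma f-2\Theta^\top f)_{jj}-2\tau\mu(w_j\phi(w_j)),\qquad e'_j=\mathcal O(N^{-1/2}),\qquad\mathbb Ee_j'=O(N^{-1}).$$

Expand the normalization on the event $\max_j|e_j+e'_j|\le N/2$. The complement has probability $O(N^{-n})$ for every $n$, and is negligible because normalized entries are at most $\sqrt N$. Write $X_i=N^{-1/2}Y^\top u_i+g_i$. The increment of row $i$ is
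$$\Delta_i=-\frac{f^\top g_i}{N^{1/2}}-\frac{f^\top Y^\top u_i+\tau\phi(w_i)+\frac12ew_i}{N}+\frac{ef^\top g_i}{2N^{3/2}}-\frac{e'w_i}{2N}+\mathcal O\Big(\frac{\langle z_i\rangle}{N^2}\Big).\tag{S-4}$$
In particular, $\Delta_i=\mathcal O(N^{-1/2})$.

Both $f$ and $e$ are smooth functions of $\Theta=Y^\top q+G$. The pair $(g_i,G)$ is Gaussian and independent of $Y$, with
$$\operatorname{Cov}(g_i)=(1-|u_i|^2/N)\Sigma,\qquad\operatorname{Cov}(g_{i\alpha},G_{\alpha'l})=N^{-1/2}\Sigma_{\alpha\alpha'}(w_i-q^\top u_i)_l .$$
Gaussian integration by parts gives
$$\mathbb Ef^\top g_i=N^{-1/2}H(w_i-q^\top u_i),\qquad\mathbb E(\Theta^\top f)_{jj}=(HS-q^\top B)_{jj}.$$
For smooth $h(Y,G)$ with polynomially bounded derivatives, it also shows that $\mathbb E[hg_i]$ and $\mathbb E[hg_i^{\otimes3}]$ are $O(N^{-1/2}\langle z_i\rangle)$, and that $\mathbb E[hg_ig_i^\top]=\Sigma\,\mathbb Eh+O(\langle z_i\rangle^2/N)$. Insert these into (S-4). The linear part of $\phi$ cancels, and we obtain
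$$\mathbb E\Delta_i=\frac{\Gamma(z_i)}N+O\Big(\frac{\langle z_i\rangle}{N^2}\Big),\quad\mathbb E\Delta_i^{\otimes2}=\frac\Lambda N+O\Big(\frac{\langle z_i\rangle^2}{N^2}\Big),\quad\mathbb E\Delta_i^{\otimes3}=O\Big(\frac{\langle z_i\rangle}{N^2}\Big).$$
Taylor's formula with fourth-order remainder proves (S-1).

For (S-2), use Taylor's formula with third-order remainder. In the quadratic term, $g_i=Z_i+\mathcal O(N^{-1/2}|u_i|)$. Independence of the rows $Z_i$ lets us replace $Z_iZ_i^\top$ by $\Sigma$ at a cost $\mathcal O(\mathfrak mN^{-1/2})$. The first term of (S-2) is $\mathcal O(\mathfrak m)$ because $X^\top v=\mathcal O(|v|)$. For quadratic $\psi$, only $\mu(\langle z\rangle^2)=1+d+p$ enters these bounds.

Both quantities in (S-3) equal $a\langle z\rangle^{a-2}w\cdot\Gamma+O(\langle z\rangle^{a-2})$, and $|\Gamma|\le C\langle z\rangle$. Under A.1–A.4 we have $A(\omega_*)=\kappa_*I$ by (S-8) below. Also $-x\varphi(x)\le\epsilon x^2+C_\epsilon$ for every $\epsilon>0$. Therefore
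$$w\cdot\Gamma\le(\kappa_*/2+C|\omega-\omega_*|)\langle z\rangle^2+C\langle u\rangle^2,$$
and Young's inequality finishes the proof. ∎

### B. The Residual

For a path $\mu$ starting at time $t_0$, define
$$\mathcal M_t(\psi)=(\mu_t-\mu_{t_0})(\psi)-\int_{t_0}^t\mu_s(L_{\omega(\mu_s)}\psi)\,ds .$$
Let $\mathcal M^N$ be the residual of $\mu^N$. Let $T_b$ be the first time at which $\int_0^t\|\mu^N_s-\mu_*\|ds$ reaches $b$.

**Lemma 2.** Under A.1–A.4, for all $n,b$ and $t$,
$$\Big\|\ \|\mu^N_0-\bar\mu_0\|_3+\sup_{s\le t\wedge T_b}\|\mathcal M^N_s\|_3\ \Big\|_{L^n}\le C_{n,b}(1+t)N^{-1/2}.$$
In the setting of Theorem 1(a), all moments of $\mu^N_s$ are bounded in expectation on $[0,T]$, and $\sup_{s\le T}\|\mathcal M^N_s\|_3$ has $L^n$ norm at most $C_{n,T}N^{-1/2}$.

*Proof.* Let $y_k$ be the expectation of
$$\mu^N_{k/N}(\langle z\rangle^a)\exp\Big(-C_a\int_0^{k/N}|\omega(\mu^N_s)-\omega_*|ds\Big).$$
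By (S-3), $y_{k+1}\le e^{-c_a/N}y_k+C/N$. Thus $\mathbb E[\mu^N_s(\langle z\rangle^a);\,s\le T_b]\le C_{a,b}$ for all $s$ and $a$. By (S-1), (S-2) and Burkholder's inequality, each $\psi$ satisfies
$$\Big\|\sup_{s\le t\wedge T_b}|\mathcal M^N_s(\psi)|\Big\|_{L^n}\le C|\psi|_{4,a}(1+t)N^{-1/2}.$$

The same bound holds for $(\mu^N_0-\bar\mu_0)(\psi)$. Indeed, the initial rows are i.i.d. rows of law $\bar\mu_0$ multiplied by a common normalizing matrix. Outside an event whose probability is smaller than every power of $N$, that matrix is $I+\mathcal O(N^{-1/2})$. This also gives the initial moment bounds used above.

To take the supremum over $|\psi|_3\le1$, set $a=d+p+6$ and write
$$\psi(z)=\int\hat h(y)\,\langle z\rangle^ae^{iy\cdot z}\,dy,\qquad h=\psi\langle z\rangle^{-a}.$$
Here $|\hat h(y)|\le C\langle y\rangle^{-d-p-5}$, while $|\langle z\rangle^ae^{iy\cdot z}|_{4,a}\le C\langle y\rangle^4$. The product is integrable, so Minkowski's inequality gives the claim. On $[0,T]$, use $k_a=C_a$ and no stopping. ∎

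### C. Propagators and Proof of Part (a)

For a continuous path $\omega_t\in\Omega$, let $P_{s,t}$ be the transition operators of the diffusion with generator $L_{\omega_t}$.

**Lemma 3.** Suppose either that $t-s\le b$, or that A.1–A.4 hold and $\int_s^t|\omega_v-\omega_*|dv\le b$. Then $|P_{s,t}\psi|_{j,a}\le C_{j,a,b}|\psi|_{j,a}$ for $a\ge2$.

*Proof.* The case $j=0$ follows from (S-3). The noise is additive and the drift has bounded derivatives. So on bounded intervals, all derivatives of the flow in its starting point are deterministically bounded. This proves the first case.

In the second case, there is $T_0=T_0(b)$ such that each subinterval of length $T_0$ contains a set $D$ of measure one on which $\Lambda\succeq\Lambda_0I/2$. The Bismut–Elworthy–Li formula [13] reads
$$\nabla_wP_{s,s+T_0}\psi=\mathbb E\Big[\psi(\mathsf w_{s+T_0},u)\int_D(\Lambda_v^{-1/2}\nabla_w\mathsf w_v)^\top d\mathsf b_v\Big].$$
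Differentiating it shows that $P_{s,s+T_0}$ gains one $w$-derivative. Use $j$ such intervals, and the $j=0$ bound on the remaining interval. This bounds all pure $w$-derivatives when $t-s\ge jT_0$. Shorter intervals fall under the first case.

For the $u$-derivatives, use
$$\nabla_uP_{s,t}\psi=P_{s,t}\nabla_u\psi+\int_s^tP_{s,v}\big(B(\omega_v)\nabla_wP_{v,t}\psi\big)dv .$$
Since $B(\omega_*)=0$, we have $\int|B(\omega_v)|dv\le Cb$. Induction on the number of $u$-derivatives admitted in the norm completes the proof. ∎

We use two standard consequences of the backward equation. First, for two coefficient paths,
$$P_{s,t}-P'_{s,t}=\int_s^tP_{s,v}(L_{\omega_v}-L_{\omega'_v})P'_{v,t}\,dv .\tag{S-5}$$
Second, let $\nu$ be a solution with propagator $P$, and let $\mu$ be a path with residual $\mathcal M$. With $\psi_s=P_{s,t}\psi$,
$$(\mu_t-\nu_t)(\psi)=F^\psi(t)+\int_{t_0}^t\mu_s\big((L_{\omega(\mu_s)}-L_{\omega(\nu_s)})\psi_s\big)ds,\tag{S-6}$$
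$$F^\psi(t)=(\mu_{t_0}-\nu_{t_0})(\psi_{t_0})+\int_{t_0}^td\mathcal M_s(\psi_s).\tag{S-7}$$
Integration by parts turns the last integral into $\mathcal M_t(\psi)+\int_{t_0}^t\mathcal M_s(L_{\omega(\nu_s)}\psi_s)ds$.

*Proof of Theorem 1(a).* Given a path $\omega$, put $\nu_t=\mu_0P_{0,t}$ and project $\nu_t(\Psi)$ onto $\Omega$. By (S-5) and Lemma 3, the images of two paths differ at time $t$ by at most $C\int_0^t|\omega_s-\omega'_s|ds$. Picard iteration therefore gives a fixed point.

It remains to check that the projection is inactive. Let $D_t=\max_j|\nu_t(w_j^2)-1|$. While $D_t\le1/2$, rescaling the $w_j$ shows that $\operatorname{dist}(\nu_t(\Psi),\Omega)\le CD_t$. The quantity $\nu_t(L_{\omega_t}w_j^2)$ is affine in $\nu_t(\Psi)$ and $\nu_t(w_j^2)$. By the definition of $A$, it vanishes when these equal $\omega_t$ and $1$. Hence $D_t\le C\int_0^tD_sds$, so $D\equiv0$ and $\nu$ is a solution.

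Uniqueness follows from (S-6) and Grönwall's inequality. For the error bound, work on the event $\mu_0^N(\langle z\rangle^5)\le b$, $\sup_{s\le T}\|\mathcal M^N_s\|_3\le1$. Its probability is close to one for large $b$ and $N$. On it, (S-3) gives $\mu_s^N(\langle z\rangle^5)\le C$, and (S-6) gives
$$\|\mu^N_t-\mu_t\|\le C\|\mu^N_0-\mu_0\|+C\sup_{s\le T}\|\mathcal M^N_s\|_3+C\int_0^t\|\mu^N_s-\mu_s\|ds .$$
Apply Grönwall's inequality and Lemma 2. ∎

### D. Relaxation to the Uninformative State

From now on A.1–A.4 hold. At $q=0$ the matrix $Y$ is centered and independent of $\Theta$, so $B=0$. If also $S=I$, symmetry makes $H$ and $\Lambda$ multiples of the identity. Thus
$$B=0,\qquad\Lambda=\Lambda_0I,\qquad A=\operatorname{diag}(\tau r_j-\Lambda_0/2)\qquad\text{at }(0,I,r).\tag{S-8}$$
Integration by parts under $\pi$ gives $\kappa_*=\tau\pi(w\varphi)-\Lambda_0/2$. The Picard argument above constructs $\bar p_t$, which is even and has variance one. By (S-8), $\bar\mu$ and $\mu_*$ solve (3).

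**Lemma 4.** There is $c_0>0$ with $\|\bar\mu_t-\mu_*\|_3\le Ce^{-c_0t}$.

*Proof.* Let $V_\kappa=(2\tau\Phi-\kappa w^2)/\Lambda_0$, and let $\pi_\kappa\propto e^{-V_\kappa}$ when this is integrable. Put $\mathcal H_t=\mathrm{KL}(\bar p_t|\pi)$. The variance of $\bar p_t$ is constant, so the usual dissipation identity becomes
$$\dot{\mathcal H}_t=-\tfrac{\Lambda_0}2\mathcal J_t,\qquad\mathcal J_t=\int\big|(\log\bar p_t)'+V'_{\kappa_t}\big|^2d\bar p_t .$$
The multiplier $\kappa_t$ is bounded. We distinguish two cases.

*Case $\kappa_t\le\kappa_*/2$.* Since $\liminf\varphi'=0$, the potential $V_{\kappa_t}$ is a bounded perturbation of a strongly convex function, with uniform constants. Such a measure satisfies a logarithmic Sobolev inequality, by the Bakry–Émery and Holley–Stroock theorems [14, Ch. 5]. Hence $\mathcal J_t\ge c_1\mathrm{KL}(\bar p_t|\pi_{\kappa_t})$. The function $\log(\pi/\pi_\kappa)$ is affine in $w^2$, so
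$$\mathrm{KL}(\bar p_t|\pi_\kappa)=\mathcal H_t+\mathrm{KL}(\pi|\pi_\kappa)\ge\mathcal H_t .$$

*Case $\kappa_t>\kappa_*/2$.* We claim that $\mathcal J_t\ge c_2>0$. Otherwise, along a sequence of times, $\mathcal J_t\to0$, $\kappa_t\to\kappa>\kappa_*$, and $\bar p_t$ converges weakly to a probability measure $\tilde p$ with $\tilde p(w^2)\le1$. For $h\in C_c^\infty$,
$$|\bar p_t(h'-V'_{\kappa_t}h)|\le\|h\|_\infty\mathcal J_t^{1/2}\to0 .$$
So $\tilde p=\pi_\kappa$. But $\kappa>\kappa_*$ implies $\pi_\kappa(w^2)>1$, a contradiction.

Since $\mathcal H_t\le\mathcal H_0<\infty$, both cases give $\dot{\mathcal H}\le-c_3\mathcal H$. The second case occupies a finite total time. In the first case the drift satisfies $w(\kappa_tw-\tau\varphi)\le\kappa_*w^2/4+C$. Hence all moments of $\bar p_t$ are bounded uniformly in $t$. The Pinsker and Cauchy–Schwarz inequalities now give the claim. ∎

### E. Linearization

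Define the matrix kernels
$$K(t)x=\mu_*\big((x\cdot\partial_\omega L)_{\omega_*}P^*_t\Psi\big),\qquad\bar K(t,s)x=\bar\mu_s\big((x\cdot\partial_\omega L)_{\omega(\bar\mu_s)}\bar P_{s,t}\Psi\big),$$
where $\bar P$ is the propagator of $\bar\mu$. Lemmas 3 and 4 and (S-5) give
$$|\bar K(t,s)-K(t-s)|\le Ce^{-c_0s}.$$
Let $\mathcal R$ be the resolvent kernel, so that $x=F+K*x$ is solved by $x=F+\mathcal R*F$. Let $\Pi$ project the $q$-component onto $E^p$ and annihilate the other components. Finally, let $h_{s,t}(w)=\mathbb E[\mathsf w_t\mid\mathsf w_s=w]$ for the process (4). It is odd, and
$$h'_{s,t}=\mathbb E\exp\int_s^t(\kappa_v-\tau\varphi'(\mathsf w_v))\,dv>0 .$$

**Lemma 5.** We have $\Pi\bar K(t,s)=\beta\,\bar p_s(h'_{s,t})\,\Pi$. If $\beta>\Lambda_0/2$, there are $\varrho>0$ and $\lambda_0\in(0,\lambda)$ with
$$\mathcal R(t)=\varrho e^{\lambda t}\Pi+O(e^{\lambda_0t}).$$
Otherwise $\mathcal R(t)=O(e^{\epsilon t})$ for every $\epsilon>0$.

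*Proof.* At $q=0$, the $q$-derivatives of $\bar y$, $H$ and $\Lambda$ vanish. This is because $Y$ is centered and the covariance of $G$ is quadratic in $q$. Using (1) and the sign symmetry, the first variations at $(0,I,r)$ are
$$\delta B=b_0(M-I)\delta q,\qquad\delta A_{jj}=\tau\delta r_j,\qquad\delta\Lambda_{jj}=0,$$
$$\delta A_{jl}=a_1\delta S_{jl},\qquad\delta\Lambda_{jl}=a_2\delta S_{jl}\qquad(j\ne l).$$
The components of $\bar P_{s,t}\Psi$ are $u\,h_{s,t}(w_j)$, the products $h_{s,t}(w_j)h_{s,t}(w_l)$, and even functions of a single $w_j$. Parity gives the formula for $\Pi\bar K$, and shows that $K$ is block diagonal in $(q,S,r)$.

Let $\mathcal L=(\kappa_*w-\tau\varphi)\partial+\frac{\Lambda_0}2\partial^2$. It is self-adjoint in $L^2(\pi)$, with Dirichlet form $\frac{\Lambda_0}2\pi(h_1'h_2')$. Let $\mathsf s_1$ and $\mathsf s_2$ be the spectral measures of $w$ and $w^2-1$ for $-\mathcal L$. Both live on $(0,\infty)$, and
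$$\int d\mathsf s_1=1,\qquad\int x\,d\mathsf s_1=\Lambda_0/2,\qquad\int x\,d\mathsf s_2=2\Lambda_0 .$$
Below, hats denote Laplace transforms on $\operatorname{Re}\zeta>0$.

*The $q$-block* is $\pi((e^{t\mathcal L}w)')\,b_0(M-I)$. We have $\mathcal C(t)=\int e^{-xt}d\mathsf s_1$, so the Dirichlet form gives
$$\pi((e^{t\mathcal L}w)')=\frac2{\Lambda_0}\int xe^{-xt}d\mathsf s_1=R(t),\qquad\hat R(\zeta)=\frac2{\Lambda_0}\int\frac{x}{\zeta+x}\,d\mathsf s_1 .\tag{S-9}$$
The value $\hat R(\zeta)$ is real only for real $\zeta$, and it decreases strictly from $2/\Lambda_0$ to $0$ on $(0,\infty)$. So for an eigenvalue $\beta'$ of $b_0(M-I)$, the function $1-\beta'\hat R$ has a zero if and only if $\beta'>\Lambda_0/2$. That zero is unique, real, simple and strictly increasing in $\beta'$.

*The $S$-block* is $(2a_1R\,\mathcal C+a_2R^2)I$. It is controlled by (7).

*The $r$-block* is $K_rI$ with $K_r(t)=\pi\big(w\,(e^{t\mathcal L}(\tau w\varphi))'\big)$. Use the identities $\tau w\varphi=\kappa_*w^2-\frac12\mathcal Lw^2+\frac12\Lambda_0$ and $\pi(wh')=-\pi(w^2\mathcal Lh)/\Lambda_0$. They give
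$$K_r(t)=\frac1{2\Lambda_0}\int x(2\kappa_*+x)e^{-xt}d\mathsf s_2,\qquad1-\hat K_r(\zeta)=\frac{\zeta-2\kappa_*}{2\Lambda_0}\int\frac x{\zeta+x}\,d\mathsf s_2 .$$
The last integral has positive real part and $\kappa_*<0$, so there is no zero.

Suppose $\beta>\Lambda_0/2$. By Lemma 3, $K$ and $K'$ are bounded, so $\hat K(\zeta)=O(1/|\zeta|)$ on $\operatorname{Re}\zeta\ge\lambda/2$. Thus $(I-\hat K)^{-1}$ has finitely many poles there. For some $\lambda_0<\lambda$, its only pole in $\operatorname{Re}\zeta\ge\lambda_0$ is the simple pole $\lambda$. The residue is $\varrho\Pi$, with $\varrho=-1/(\beta\hat R'(\lambda))$.

Now write $\hat{\mathcal R}=\hat K+\hat K^2(I-\hat K)^{-1}$. The second term is $O(|\zeta|^{-2})$, so its inversion contour can be moved to $\operatorname{Re}\zeta=\lambda_0$. This gives the expansion. If $\beta\le\Lambda_0/2$ there is no pole, and the contour moves to $\operatorname{Re}\zeta=\epsilon$. ∎

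Until Subsection I we assume $\beta>\Lambda_0/2$, and we decrease $c_0$ so that $c_0<\lambda-\lambda_0$.

**Lemma 6.** Let $x(t)=F(t)+\int_0^t\mathcal K(t,s)x(s)ds$, with $x$ and $F$ locally bounded.

(i) Suppose $|\mathcal K(t,s)-K(t-s)|\le\varepsilon(s)+\int_s^t\varepsilon$, where $\varepsilon\ge0$ and $\sup\varepsilon+\int\varepsilon\le b$. Then
$$|x(t)|\le|F(t)|+C_b\int_0^te^{\lambda(t-s)}|F(s)|ds .$$

(ii) Suppose $\mathcal K$ is $\bar K(t,s)$ or $K(t-s)$, and $F$ is bounded. Then
$$x(t)=e^{\lambda t}\mathcal A(F)+O(\|F\|_\infty e^{(\lambda-c_0)t}),\qquad\mathcal A(F)=\int_0^\infty\ell(t)\,\Pi F(t)\,dt .$$
Here $0\le\ell(t)\le Ce^{-\lambda t}$, and $\ell$ is not almost everywhere zero. For the kernel $K(t-s)$, $\ell(t)=\varrho e^{-\lambda t}$.

*Proof.* (i) Put $\tilde x=x-F$ and $y(t)=\sup_{s\le t}e^{-\lambda s}|\tilde x(s)|$. Then $\tilde x=D+K*\tilde x$, where Fubini's theorem gives
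$$|D(t)|\le C\int_0^t\big(|F(v)|+\varepsilon(v)e^{\lambda v}y(v)\big)dv .$$
Since $|\mathcal R(t)|\le Ce^{\lambda t}$, we obtain $y(t)\le C\int_0^te^{-\lambda v}|F(v)|dv+C\int_0^t\varepsilon y$. Grönwall's inequality proves (i).

(ii) Write $x=D+K*x$, where now
$$D(t)=F(t)+\int_0^t\big(\mathcal K(t,s)-K(t-s)\big)x(s)ds .$$
By (i), $|D(t)|\le C\|F\|_\infty e^{(\lambda-c_0)t}$. Lemma 5 gives the expansion, with $\mathcal A(F)=\varrho\Pi\int_0^\infty e^{-\lambda t}D(t)dt$.

By (i) again, $|\mathcal A(F)|\le C\int e^{-\lambda t}|F|$. Also $\mathcal A(F)=\lim e^{-\lambda t}\Pi x(t)$, and each coordinate of $\Pi x$ solves the same closed scalar equation with a positive kernel. So $\mathcal A$ acts on each coordinate as one positive bounded functional on $L^1(e^{-\lambda t}dt)$. This gives $\ell$.

To see that $\ell\ne0$, take $F=\xi\mathbf 1_{[T,\infty)}$ with $0\ne\xi\in E^p$. Then $x$ vanishes before $T$, and $|x(t)|\le Ce^{\lambda(t-T)}$ afterwards. Hence $\mathcal A(F)=\varrho e^{-\lambda T}(\xi/\lambda+O(e^{-c_0T}))$, which is nonzero for large $T$. ∎

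### F. Stability at the Exact Rate

Let $\eta\le1$. A path of admissible measures on $[t_0,t_1]$ with constant $u$-marginal is an *$\eta$-solution* if
$$\sup_{s,t}\|\mathcal M_t-\mathcal M_s\|_3\le\eta/(1+t_1-t_0).$$
It is *$b$-tame* if
$$\mu_{t_0}(\langle z\rangle^5)\le b\qquad\text{and}\qquad\int_{t_0}^{t_1}\|\mu_s-\mu_*\|ds\le b .$$
For such a path, $y=(\mu_t-\mathcal M_t)(\langle z\rangle^5)$ satisfies $\dot y\le k_5(\omega(\mu_t))y+C_b$ by (S-3). So $\mu_t(\langle z\rangle^5)\le C_b$ throughout. No constant below depends on $t_1-t_0$.

**Lemma 7.** Let $\mu$ be an $\eta$-solution and $\nu$ a solution, both $b$-tame.

(i) If $i\in\{1,2\}$ and $\|\mu_{t_0}-\nu_{t_0}\|_i\le\eta$, then $\|\mu_t-\nu_t\|_i\le C_b\,\eta\,e^{\lambda(t-t_0)}$.

(ii) Suppose $t_0=0$, $\nu$ is $\bar\mu$ or $\mu_*$, and $\|\mu_0-\nu_0\|_2\le\eta$. Let $F=F^\Psi\mathbf 1_{[0,t_1]}$, with $F^\Psi$ from (S-7). Let $\mathcal A$ correspond to $\bar K$ or $K$, respectively. Then
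$$\|\mu_t-\nu_t-e^{\lambda t}\mathcal E_{\mathcal A(F)}\|\le C_b\big(\eta e^{(\lambda-c_0)t}+\eta^2e^{2\lambda t}\big).$$

*Proof.* Put $x=\omega(\mu)-\omega(\nu)$. Equation (S-6) reads
$$(\mu_t-\nu_t)(\psi)=F^\psi(t)+\int_{t_0}^t\mathcal K^\psi(t,s)x(s)ds,\tag{S-10}$$
$$\mathcal K^\psi(t,s)=\int_0^1\mu_s\big((\partial_\omega L)_{\omega(\nu_s)+\vartheta x(s)}P_{s,t}\psi\big)d\vartheta .$$
For $|\psi|_i\le1$, Lemma 3 and the moment bound give $|F^\psi|\le C\eta$ and $|\mathcal K^\psi|\le C$.

(i) In $\mathcal K^\Psi$, replace the point at which $\partial_\omega L$ is evaluated by $\omega_*$. Then replace $\mu_s$ by $\mu_*$, and finally $P_{s,t}$ by $P^*_{t-s}$ using (S-5). The total error satisfies the hypothesis of Lemma 6(i) with
$$\varepsilon(s)=C(\|\mu_s-\mu_*\|+\|\nu_s-\mu_*\|).$$
Hence $|x(t)|\le C\eta e^{\lambda(t-t_0)}$. Substituting this into (S-10) proves (i).

(ii) Let $|\psi|_1\le1$. By (i) with $i=2$, replacing $\mu_s$ by $\nu_s$ and $x(s)$ by $0$ inside $\mathcal K^\psi$ costs $O(\eta e^{\lambda s})$. Taking $\psi=\Psi$, we see that $x$ solves the equation of Lemma 6(ii) on $[0,t_1]$ with forcing $F+O(\eta^2e^{2\lambda t})$. The two parts of Lemma 6 give
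$$x(t)=e^{\lambda t}\mathcal A(F)+O(\eta e^{(\lambda-c_0)t}+\eta^2e^{2\lambda t}).$$
Lemma 4 and (S-5) also give
$$\mathcal K^\psi(t,s)=\mu_*\big((\partial_\omega L)_{\omega_*}P^*_{t-s}\psi\big)+O(e^{-c_0s}+\eta e^{\lambda s}).$$
For $\xi\in E^p$ we have $(\xi\cdot\partial_qL)_{\omega_*}=\beta u^\top\xi\nabla_w$. Insert these facts and $|x(s)|\le C\eta e^{\lambda s}$ into (S-10). The main term is $e^{\lambda t}$ times the integral (6), truncated at $t$, with $\xi=\mathcal A(F)$. Removing the truncation costs $O(\eta)$. ∎

### G. Construction of the Solutions $\mu^\xi$

First let $|\xi|$ be small. For $h>0$, put $y=(\beta/\varrho)e^{-\lambda h}\xi$, with columns $y_j$. Let $\nu^h$ be the solution started at time $-h$ from the image of $\mu_*$ under
$$w_j\mapsto\frac{w_j+y_j\cdot u}{\sqrt{1+|y_j|^2}} .$$
This measure is admissible, and $\|\nu^h_{-h}-\mu_*\|_2\le C|\xi|e^{-\lambda h}$.

As long as $t\le0$ and $\int_{-h}^t\|\nu^h_s-\mu_*\|ds\le1$, Lemma 7(i) bounds this integral by $C|\xi|<1$. So $\nu^h$ is tame on $[-h,0]$, uniformly in $h$. By (S-3), all its moments are uniformly bounded there.

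Taylor's formula and Lemma 3 show that the forcing satisfies $\Pi F(s)=R(s)y+O(|y|^2)$, where $s$ is the elapsed time. Since $\beta\hat R(\lambda)=1$, we get $\mathcal A(F)=e^{-\lambda h}\xi+O(e^{-2\lambda h})$. Lemma 7(ii) yields
$$\|\nu^h_t-\mu_*-e^{\lambda t}\mathcal E_\xi\|\le C\big(e^{\lambda t-c_0(t+h)}+e^{2\lambda t}\big),\qquad-h\le t\le0 .$$

For $h'\ge h$, the solutions $\nu^h$ and $\nu^{h'}$ therefore differ by $O(e^{-(\lambda+c_0)h/2})$ at time $-h/2$. By Lemma 7(i), they differ by $O(e^{-c_0h/2})$ on $[-h/2,0]$. With the moment bounds, this shows that $\nu^h$ converges to a solution on $(-\infty,0]$ satisfying (8). Part (a) extends it to $\mathbb R$.

Now let two solutions with bounded moments satisfy (8), with amplitudes $\xi$ and $\xi'$. Both are tame on $[s,T]$, uniformly in $s$. Applying Lemma 7(i) from time $s$ and letting $s\to-\infty$ bounds their distance at time $t\le T$ by $C|\xi-\xi'|e^{\lambda t}$. This proves uniqueness and continuity.

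Time shifts give existence for all $\xi$, and uniqueness gives the scaling relation. The constants in (8) and in the tameness bound are uniform for bounded $\xi$ and $t\le T$. Finally, $\mathcal E_\xi(uw^\top)=\beta\hat R(\lambda)\xi=\xi$, which gives the formula for $q^\xi_t$.

### H. The Gaussian Amplitude

Set
$$\theta=\frac{c_0}{2\lambda+c_0},\qquad t_1=(1-\theta)t_N,\qquad\eta=N^{-1/2+\theta/20},$$
so that $e^{-c_0t_1}=N^{-\theta}$. Fix any $b>1+\bar\mu_0(\langle z\rangle^5)+\int_0^\infty\|\bar\mu_s-\mu_*\|ds$.

By Lemma 2, with probability tending to one, $\|\mu^N_0-\bar\mu_0\|_3\le\eta$ and $\mu^N$ is a $b$-tame $\eta$-solution on $[0,T_b\wedge\log^2N]$. On this event, Lemma 7(i) gives
$$\|\mu^N_t-\bar\mu_t\|\le CN^{-9\theta/20}\qquad\text{for }t\le t_1\wedge T_b .$$
This forces $T_b>t_1$ for large $N$. Define $\xi^N=\sqrt N\mathcal A(F)$, with $F$ as in Lemma 7(ii) for $\mu=\mu^N$ and $\nu=\bar\mu$. The definition does not involve $b$.

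**Lemma 8.** Let $\chi_s=\int_s^\infty\ell(t)h_{s,t}\,dt$. Then $\xi^N\Rightarrow\mathcal N(0,\varsigma^2I_{E^p})$, where
$$\varsigma^2=\bar p_0(\chi_0^2)+\int_0^\infty\big[\Lambda_1\,\bar p_s(\chi_s')^2+\Lambda_0\operatorname{Var}_{\bar p_s}(\chi_s')\big]ds\in(0,\infty).\tag{S-11}$$

*Proof.* Lemmas 2 and 3 give $\mathbb E[\sqrt N|F(t)|;\,t\le T_b]\le C(1+t)^2$. Since $\ell(t)\le Ce^{-\lambda t}$, the contribution of $t>T$ to $\xi^N$ vanishes in probability as $N\to\infty$ and then $T\to\infty$. The expression (S-11) is continuous under the same truncation. We may therefore replace $\ell$ by $\ell\mathbf 1_{[0,T]}$.

Fix $y\in E^p$, and put $\psi_s=\sum_j(y_j\cdot u)\chi_s(w_j)$. By (S-7) and Fubini's theorem,
$$\operatorname{tr}(y^\top\xi^N)=\sqrt N\mu^N_0(\psi_0)+\sqrt N\int_0^Td\mathcal M^N_s(\psi_s).$$
The first term converges to $\mathcal N(0,|y|^2\bar p_0(\chi_0^2))$ by the central limit theorem. The normalizations of $U$ and $W_0$ contribute $o_{\mathbb P}(1)$, because their first-order coefficients are empirical means of functions odd in $w$.

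The map $s\mapsto\psi_s$ is Lipschitz in each norm $|\cdot|_{j,3}$. By Lemma 1, the second term equals $N^{-1/2}\sum_{k<NT}D_k+o_{\mathbb P}(1)$. Here $D_k$ is the conditionally centered version of (S-2) with $\psi=\psi_{k/N}$, and it has bounded fourth moments.

We compute the limiting conditional variance. By part (a), $\mu^N_s\to\bar\mu_s$, with all moments bounded. The second and third terms of (S-2) vanish in the limit by parity. Let $V$ be the matrix with rows $\nabla_w\psi_s(z_i)$. The first term of (S-2) is
$$-\operatorname{tr}\big(f^\top(Y^\top U^\top V/N+G')\big),\qquad G'=N^{-1/2}Z^\top(I-UU^\top/N)V .$$
We have $U^\top V/N\to\bar p_s(\chi'_s)\,y$. The Gaussian matrix $G'$ has limiting covariance $\operatorname{Var}_{\bar p_s}(\chi'_s)\,\Sigma\otimes\operatorname{diag}(|y_j|^2)$, and its covariance with $G$ tends to zero by parity. Since $q\to0$, the variables $Y$, $G'$ and $f$ are independent in the limit. By (1) and the sign symmetry, the conditional variance of $D_{\lfloor sN\rfloor}$ converges in $L^1$ to $|y|^2$ times the integrand in (S-11).

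The sum of a martingale difference array converges to $\mathcal N(0,v)$ if its conditional variances sum to the constant $v$ in probability and its fourth moments sum to $o(1)$ [15, Cor. 3.1]. Applying this conditionally on $(U,W_0)$ gives the limit of the second term and its asymptotic independence from the first. The Cramér–Wold device proves the convergence.

Finally, $\chi_0'>0$, because $h'_{0,t}>0$ and $\ell$ is nonnegative and nonzero. Hence $\varsigma^2>0$. ∎

For linear $\phi$ we have $R(t)=e^{-\Lambda_0t/2}$, $\ell(t)=\beta e^{-\lambda t}$ and $\chi_s(w)=e^{-\lambda s}w$. This gives (10).

### I. Proof of Parts (c) and (b)

Fix $T\ge0$. By Lemma 8, it suffices to prove (9) on the event $|\xi^N|\le\Xi$ for each fixed $\Xi$. Increase $b$ by
$$\sup_{|\xi|\le\Xi}\int_{-\infty}^T\|\mu^\xi_s-\mu_*\|ds .$$

On $[0,t_1]$, both $\|\mu^N_t-\bar\mu_t\|$ and $\|\mu^{\xi^N}_{t-t_N}-\mu_*\|$ are $O(N^{-9\theta/20})$.

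At time $t_1$ we have $e^{\lambda t_1}\mathcal A(F)=e^{\lambda(t_1-t_N)}\xi^N$. So the leading terms in Lemma 7(ii) and in (8) cancel, and
$$\|\mu^N_{t_1}-\mu^{\xi^N}_{t_1-t_N}\|\le C\big(\eta e^{(\lambda-c_0)t_1}+\eta^2e^{2\lambda t_1}+e^{-c_0t_1}+N^{-\theta}\big)\le CN^{-9\theta/10}.$$

Lemma 7(i) is deterministic, so it applies to this random reference solution. Since $e^{\lambda(t_N-t_1)}=N^{\theta/2}$ and $\eta\le N^{-9\theta/10}$, it gives
$$\|\mu^N_t-\mu^{\xi^N}_{t-t_N}\|\le CN^{-2\theta/5}\qquad\text{for }t_1\le t\le(t_N+T)\wedge T_b .$$
By the choice of $b$, this forces $T_b>t_N+T$ for large $N$. On the same interval $\|\bar\mu_t-\mu_*\|\le CN^{-\theta}$. This proves (9) with $\delta=\theta/3$. Convergence of the shifted process follows from Lemma 8 and continuity in $\xi$.

For part (b), the proofs of Lemmas 6(i) and 7(i) use only the bound $|\mathcal R(t)|\le Ce^{\lambda t}$. By Lemma 5, they now hold with $\lambda$ replaced by $\epsilon/(3n)$. We may assume $\epsilon<1/2$. Take $\eta=N^{-1/2+\epsilon/3}$. With probability tending to one,
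$$\|\mu^N_t-\bar\mu_t\|\le CN^{-1/2+2\epsilon/3}\qquad\text{for }t\le T_b\wedge n\log N .$$
As before, this forces $T_b>n\log N$. ∎

## S-II. Proof of Theorem 2

Write $\omega^N_t=\omega(\mu^N_t)$. The coordinates of $(q,S)$ come from quadratic test functions. By Lemma 1, their increments are $\mathcal O(1/N)$, and their conditional means are $N^{-1}$ times the field (11), up to $O(N^{-2})$. These bounds are uniform in the state.

By the Burkholder, Grönwall and Markov inequalities, $\omega^N$ stays within $N^{-1/4}$ of the orbit of $\omega^N_t$ during $[t,t+2]$, except with probability smaller than every power of $N$. A union bound makes this hold simultaneously for all $t\in t_N+T+\{0,1,2,\dots\}$ up to $N^n$.

The image of $\mathcal D_i$ under the flow at times in $[1,2]$ is a compact subset of its interior. So, on this event, $\omega^N_t\in\mathcal D_i$ implies that $\omega^N$ lies in $\mathcal D_i$ throughout $[t+1,t+2]$. By induction, if $\omega^N_{t_N+T}\in\mathcal D_i$, it lies there from time $t_N+T+1$ to $N^n$.

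By Theorem 1(c), the lower limit of the probability in Theorem 2 is therefore at least $\mathbb P(\omega(\mu^\xi_T)\in\operatorname{int}\mathcal D_i)$. This increases to $\mathbb P(\xi\in\mathcal B_i)$ as $T\to\infty$. These lower bounds sum to one and the events are disjoint, so they are the limits. The scaling relation makes $\mathcal B_i$ a cone, and $\xi$ is isotropic. ∎

## S-III. Proofs for Section IV

*Proof of Proposition 3.* The criterion follows from Theorem 1(b) and (c), since $\xi\ne0$ almost surely. The function $x\mapsto x/(\lambda+x)$ is strictly concave. By (S-9) and Jensen's inequality,
$$1=\frac{2\beta}{\Lambda_0}\int\frac{x}{\lambda+x}\,d\mathsf s_1\le\frac{\beta}{\lambda+\Lambda_0/2}.$$
Equality holds exactly when $\mathsf s_1$ is a point mass. This means that $\mathcal Lw=\kappa_*w-\tau\varphi$ is a multiple of $w$, that is, $\phi$ is linear. ∎

*Proof of Proposition 4.* Let $Q$ be the reflection. Since $QY$ has the law of $Y$, replacing $q$ by $Qq$ preserves $A$ and $\Lambda$ and replaces $B$ by $QB$. So the map $(w,u)\mapsto(w,Qu)$ sends solutions to solutions. It fixes $\mu_*$ and $\mathcal E_\xi$. By the uniqueness in Theorem 1(c), it fixes $\mu^\xi_t$. Hence $Qq^\xi_t=q^\xi_t$. ∎

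*Proof of Proposition 5.* Let $\vartheta$ be one preactivation, and put $v=\mathbb E\vartheta^2=1+\sum_l(m_{2,l}-1)q_l^2$. Then
$$B=4\tau(\mathbb E[c\vartheta^3]-3vq),\qquad\Lambda=\frac{16\tau^2}{m}\mathbb E\vartheta^6,\qquad\mathbb E[c_i\vartheta^3]=\varkappa_iq_i^3+3m_{2,i}q_iv .$$
So $E$ is spanned by the coordinates in $\mathcal I$, and $\lambda=12\tau(m_2-1)-120\tau^2/m>0$. Equation (11) becomes
$$\dot q_i=q_i\big[4\tau\varkappa_iq_i^2+12\tau(m_{2,i}-1)v+A(q)\big],\tag{S-12}$$
and hence
$$\frac d{dt}\log\Big|\frac{q_l}{q_i}\Big|=4\tau\big[\varkappa_lq_l^2-\varkappa_iq_i^2+3(m_{2,l}-m_{2,i})v\big].\tag{S-13}$$

Choose $x_0\in(0,1/2)$ so that the bracket in (S-12) exceeds $\lambda/2$ for $i\in\mathcal I$ and $|q|\le2x_0$. For $i\in\mathcal I$, let
$$\mathcal D_i=\{|q|\le1,\ |q_i|\ge x_0,\ |q_l|\le\epsilon|q_i|\text{ for all }l\ne i\}.$$
For small $\epsilon$ these sets are disjoint, and $v\ge1$ on them. On the face $|q_i|=x_0$, the value $|q_i|$ strictly increases. On a face $|q_l|=\epsilon|q_i|$, the right side of (S-13) is negative. This uses $\varkappa_i>0$ when $l\in\mathcal I$, and $\varkappa_i\ge0$ with $m_{2,l}<m_2$ otherwise. So each $\mathcal D_i$ is trapping.

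Now consider the orbit $q^\xi$. For $l\notin\mathcal I$, the bracket in (S-12) tends to a number below $\lambda$ as $t\to-\infty$, whereas $q^\xi_l=O(e^{2\lambda t})$. This forces $q^\xi_l\equiv0$. For $\xi\ne0$, the choice of $x_0$ then gives $|q^\xi_t|\ge2x_0$ for all large $t$. If $|\mathcal I|=1$, the orbit has entered $\mathcal D_i$.

Otherwise, for almost every $\xi$, a unique $i\in\mathcal I$ maximizes $\varkappa_i\xi_i^2$. This is the same winner rule as in tensor power iteration [16]. For $l\in\mathcal I\setminus\{i\}$, the ratio $y_l=\varkappa_lq_l^2/(\varkappa_iq_i^2)$ has a limit below one as $t\to-\infty$. By (S-13),
$$\dot y_l=-8\tau\varkappa_iq_i^2\,y_l(1-y_l).$$
Thus $y_l$ stays below one. Together with $|q|\ge2x_0$, this bounds $q_i^2$ below for large $t$, so $y_l\to0$. The orbit therefore enters $\mathcal D_i$.

Up to a null set, $\mathcal B_i=\{\xi:\varkappa_i\xi_i^2=\max_{l\in\mathcal I}\varkappa_l\xi_l^2\}$, and Theorem 2 gives the limits for $i\in\mathcal I$. They sum to one, so the other limits are zero. The arctangent formula holds because $g_2/g_1$ is standard Cauchy. ∎
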